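# Near-optimal networked control using optimistic planning over random codebooks

Claude

*Autonomous unpublished manuscript*

*Abstract—* **We study a controller that sends action sequences over a network to a deterministic nonlinear plant with a known model, $M$ discrete actions, and bounded rewards discounted by $\gamma$. Suppose the number of near-optimal sequences of each length $d$ is within a factor $K$ of $\kappa^d$, where $1<\kappa<M$. Existing strategies based on optimistic planning then reach accuracy $\gamma^d/(1-\gamma)$ with $O(\kappa^d)$ node expansions and packets of $d\log_2M$ bits. We let the controller and the actuator share a random codebook. The same accuracy is then reached, with any fixed probability below one, using $O(\kappa^{(1-\log_M\kappa)d})$ expansions and $d\log_2(M/\kappa)+O(1)$ bits. For $K\ge2M$ and an actuator without model or measurements, both bounds are optimal in the worst case, and no deterministic strategy attains either. A self-triggered version, which does not need to know $\kappa$, asymptotically multiplies the guaranteed transmission interval and, with high probability, the near-optimality exponent by $1/(1-\log_M\kappa)$. For irregular growth, the gains are set by the lower growth rate of the number of near-optimal sequences, and they vanish when this rate is one.**

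## I. Introduction

In a *networked control system* (NCS), the controller reaches the plant through a channel whose capacity is shared with other users [1]. The load on this channel can be reduced by transmitting less often, as in self-triggered control [2], or by transmitting fewer bits, e.g. [3], [4]. For general nonlinear plants and general costs, Buşoniu, Postoyan and Daafouz [5], [6] followed the first route. They run *optimistic planning* (OP) [7], [8] and transmit the long action sequence that it finds. Their clock-triggered strategy (COP) reaches accuracy $\gamma^d/(1-\gamma)$ with $O(\kappa^d)$ computation, where $\kappa$ is the branching factor of the tree of near-optimal sequences. Their self-triggered strategy (STOP) reaches accuracy $O(n^{-\log(1/\gamma)/\log\kappa})$ with budget $n$. Later planners adapt to unknown reward scales and decay rates [9], merge repeated states [10], or exploit stabilizability and detectability [11]. To our knowledge, the exponent above is still the best available when no such additional structure is present.

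In this paper, we improve that exponent and shorten the packets at the same time. The starting observation is that $\kappa^d$ counts both the candidates that a planner may have to examine and the acceptable answers. When acceptable answers are numerous, a small random collection of sequences already contains one. We therefore search over the first $h$ actions only, and attach to each such prefix a random continuation that the actuator also knows. A packet of $h$ actions, found at about the cost of planning to depth $h$, is then near-optimal to a larger depth $d$, which roughly solves $d=h+\log_M\kappa^d$.

We give a clock-triggered and a self-triggered strategy. With high probability, both replace $\kappa$ in the guarantees of [5] by
$$\lambda=\kappa^{1-\log_M\underline\kappa},$$
up to subexponential factors in the depth. Here $\underline\kappa\le\kappa$ is the lower growth rate of the near-optimal tree. When full sequences are applied, the bit rate falls from $\log_2M$ to $\log_2(M/\underline\kappa)$ per step. If $\underline\kappa=\kappa$, then $\lambda\le M^{1/4}$, whereas $\kappa$ can be as large as $M$. As in [5], the loop may be closed earlier without weakening the guarantee. We also prove matching worst-case lower bounds on computation and packet size.

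Several ingredients are classical. The covering argument for random codebooks and its counting converse come from source coding [12], where codebooks with a tree structure are also well known [13]. Random dictionaries have been used for packetized control of linear plants [4], and shared randomness for remote reinforcement learning [14]; see [15] for rate-cost tradeoffs in nonlinear control. Random continuations are standard in Monte-Carlo planning [16], random search for deep nodes of a tree is studied in [17], and subsampling is used in bandits with many optimal arms [18]. Keeping the previous plan as a fallback comes from suboptimal predictive control [19]. Our contribution is the factor $\lambda$, the fact that one code attains it together with the smallest packet size, and the lower bounds on computation.

The model is assumed exact, and only bits sent to the actuator are counted. The improved accuracy holds with high probability and is not certified at run time. When $\underline\kappa=1$ our exponents equal the earlier ones, although every problem with $\kappa>1$ still benefits at infinitely many depths.

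Section II recalls the problem and the known guarantees. Section III presents and analyzes the new strategies, Section IV works out an example, and Section V concludes. Proofs are collected in the Appendix.

## II. Background

### A. Optimal control problem

The plant is $x_{k+1}=f(x_k,u_k)$, with $x_k$ in an arbitrary set $X$. An infinite action sequence applied from $x_0=x$ earns the return $\sum_{k\ge0}\gamma^k\rho(x_k,u_k)$, where $\gamma\in(0,1)$. The supremum of the returns is $V^*(x)$.

*Assumption 1:* The actions are $U=\{0,\dots,M-1\}$ with $M\ge2$, and $\rho$ takes values in $[0,1]$.

We write $\delta_j=\gamma^j/(1-\gamma)$, and identify finite action sequences with the nodes of a tree. For $\boldsymbol u\in U^j$, let
$$\ell_x(\boldsymbol u)=\sum_{k<j}\gamma^k\rho(x_k,u_k),\qquad v_x(\boldsymbol u)=\ell_x(\boldsymbol u)+\gamma^jV^*(x_j).$$
The state $x$ is omitted when it is clear. If $\boldsymbol w$ extends $\boldsymbol u\in U^j$, then
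$$\ell(\boldsymbol u)\le v(\boldsymbol u)\le\min\{V^*,\ \ell(\boldsymbol u)+\delta_j\},\qquad \ell(\boldsymbol u)\le\ell(\boldsymbol w),\qquad v(\boldsymbol w)\le v(\boldsymbol u).\tag{1}$$
At every depth, some sequence has $v=V^*$.

### B. Optimistic planning

*Expanding* a node means simulating the transitions to its children, which takes at most $M$ calls to the model $(f,\rho)$. OP repeatedly expands a leaf with the largest upper bound $\ell(\boldsymbol u)+\delta_{|\boldsymbol u|}$, and returns a leaf with the largest $\ell$. COP stops OP at a target depth $d$, and STOP stops it after $n$ expansions. Both then transmit the returned sequence, or an initial part of it, action by action.

### C. Theoretical guarantees

The near-optimal tree at $x$ has the levels
$$\mathcal T^*_j(x)=\{\boldsymbol u\in U^j \mid V^*(x)-v_x(\boldsymbol u)\le\delta_j\},\qquad N_j(x)=|\mathcal T_j^*(x)|.$$
By (1), this tree is closed under taking prefixes, and
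$$\ell(\boldsymbol u)\ge V^*-2\delta_j\quad\text{for all }\boldsymbol u\in\mathcal T_j^*.\tag{2}$$
Its upper and lower branching factors are
$$\kappa(x)=\limsup_{j\to\infty}N_j(x)^{1/j},\qquad\underline\kappa(x)=\liminf_{j\to\infty}N_j(x)^{1/j},$$
and both lie in $[1,M]$. We call $x$ *regular* when they coincide.

*Theorem 2 ([5], [7]):* Suppose $N_j(x)=O(\kappa^j)$ with $\kappa>1$. Started from $x$, COP is $\delta_d$-optimal and its first call needs $O(\kappa^d)$ expansions. STOP is $O(n^{-\log(1/\gamma)/\log\kappa})$-optimal and finds a sequence of length $\Omega(\log n/\log\kappa)$. If instead $N_j(x)$ is bounded, the computation of COP is $O(d)$, the error of STOP decays exponentially in $n$, and its sequence has length $\Omega(n)$. □

This theorem serves only for comparison. Our results involve the *coded branching factor*
$$\lambda(x)=\kappa(x)^{1-\sigma(x)},\qquad\sigma(x)=\log_M\underline\kappa(x).\tag{3}$$
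We have $\lambda<\kappa$ whenever $\underline\kappa>1$. At a regular state, $\lambda=M^{\sigma(1-\sigma)}\le M^{1/4}$.

*Example 1: Constant rewards.* If all rewards equal $1/2$, then $N_j=M^j$ and OP expands the whole tree, level by level. Yet every sequence is optimal. This is the worst case for $\kappa$, while $\lambda=1$. □

For statements that are sharp up to constants, fix $1\le\kappa_1\le\kappa_2$ with $1<\kappa_2<M$, fix $K\ge1$, and set $\sigma_i=\log_M\kappa_i$. The class $\mathcal P=\mathcal P(\kappa_1,\kappa_2,K)$ contains the problems and states $x$ such that
$$K^{-1}\kappa_1^j\le N_j(x)\le K\kappa_2^j\quad\text{for all }j\ge0.\tag{4}$$
Taking $\kappa_1=1$ gives back the hypothesis of Theorem 2.

## III. Coded planning for networked control systems

### A. Setting

At each transmission instant, the controller measures the state and sends one packet. The actuator has a buffer, but no model and no measurements. The two share a *codebook*, which assigns to every nonempty finite sequence $\boldsymbol a$, called an *address*, an infinite tail $\tau(\boldsymbol a)$. All entries of all tails are independent and uniform on $U$. The *codeword* of $\boldsymbol a$ is $\boldsymbol a$ followed by $\tau(\boldsymbol a)$. A fresh codebook is used at each transmission, and probabilities are conditional on the past. Section III-E shows how to relax these requirements.

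A *plan* is a prefix of a codeword, so it is determined by an address and a length. The controller *submits* a new plan as follows. It compares the value $\ell$ of this plan with that of the unapplied part of the plan in force, both taken from the current state. The latter value is known from stored rewards, and is zero if nothing remains. If the new plan is at least as good, its address is sent. Otherwise, the packet tells the actuator to keep its plan. An actuator that runs out of actions applies action $0$.

A strategy is *$\varepsilon$-optimal from $x$* if its closed-loop return, counted from the transmission instant at which $x$ is measured, is at least $V^*(x)-\varepsilon$.

### B. Algorithms

Fix an address length $h$. The *code tree* has as its level $\mathcal C_j$ the length-$j$ prefixes of the codewords with addresses in $U^h$. It branches fully up to depth $h$, and each deeper node has a single child. Algorithm 1 searches this tree level by level. Like OP, it uses the optimistic bound to discard sequences. It prunes with twice the necessary margin, so that it also measures the size of the near-optimal tree.

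**Algorithm 1** CP: Coded planning

> **Input:** state $x$, address length $h\ge1$, depth $D\ge h$
> 1: $\mathcal S_0\leftarrow\{\text{root}\}$
> 2: **for** $j=1,\dots,D$ **do**
> 3: &emsp; expand the nodes of $\mathcal S_{j-1}$, and let $\mathcal Y$ be the set of their children in $\mathcal C_j$
> 4: &emsp; $\mathcal S_j\leftarrow\{\boldsymbol u\in\mathcal Y\mid\ell(\boldsymbol u)\ge\max_{\mathcal Y}\ell-2\delta_j\}$
> 5: **end for**
> **Output:** plan $\hat{\boldsymbol u}\in\arg\max_{\mathcal S_D}\ell$

Let $c$ be the smallest integer with $4\gamma^c\le1$. The first strategy transmits at a fixed period.

**Algorithm 2** CCOP: Coded clock-triggered planning

> **Input:** target depth $d\ge1$, address length $h$ and period $d'$ in $\{1,\dots,D\}$, where $D=d+c$
> **loop**
> &emsp; measure $x$, run CP$(x,h,D)$, and submit its plan
> &emsp; wait $d'$ steps
> **end loop**

The second strategy has a fixed budget, and chooses $h$ and $D$ from the state. It can do so because the sets $\mathcal S_j$ with $j\le h$ depend neither on $h$ nor on the codebook. The ratio $j^{-1}\log_M|\mathcal S_j|$ estimates the growth exponent, which suggests that an address of length $j$ is useful up to the depth
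$$D_j=\left\lfloor\frac{j^2}{\max\{1,\ j-\log_M|\mathcal S_j|\}}\right\rfloor\in[j,j^2].\tag{5}$$

**Algorithm 3** CSTOP: Coded self-triggered planning

> **Input:** budget $n\ge2$, fraction $\alpha\in(0,1]$
> **loop**
> &emsp; measure $x$, and compute $\mathcal S_1,\mathcal S_2,\dots$ in the full tree, as far as $n/2$ expansions allow
> &emsp; $h\leftarrow$ the largest computed level $j\ge1$ with $(D_j-j)|\mathcal S_j|\le n/2$, and $D\leftarrow D_h$
> &emsp; complete CP$(x,h,D)$ from $\mathcal S_h$, and submit its plan together with $h$ and $D$
> &emsp; wait $\lceil\alpha D\rceil$ steps
> **end loop**

Level 1 always qualifies, since $D_1=1$. The sets $\mathcal S_j$ do not grow below depth $h$, so each call uses at most $n$ expansions.

### C. Analysis

We begin with a single call of the planner. Let $\bar N_j$ be the number of sequences $\boldsymbol u\in U^j$ with $\ell(\boldsymbol u)\ge V^*-4\delta_j$. For $h\le m\le D$, let $E_m$ be the event that $\mathcal C_m$ intersects $\mathcal T^*_m$.

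*Lemma 3:* CP$(x,h,D)$ has the following properties.

(i) $N_j\le\bar N_j\le M^cN_{\max\{j-c,0\}}$ for all $j$, and $N_j\le|\mathcal S_j|\le\bar N_j$ for $j\le h$.

(ii) The plan maximizes $\ell$ over $\mathcal C_D$, and $\ell(\hat{\boldsymbol u})\ge V^*-\delta_h$. The number $n_{\rm CP}$ of expansions is at most $D\max_{j\le h}\bar N_j$.

(iii) $\Pr(E_m)\ge1-\exp(-N_mM^{h-m})$, and $\ell(\hat{\boldsymbol u})\ge V^*-2\delta_m$ on $E_m$.

(iv) $\mathbb E[n_{\rm CP}\mathbf 1_{E_D}]\le\sum_{j<D}\bar N_j\min\{1,M^{h-j}\}$. □

The next lemma carries these guarantees to the closed loop, whatever the transmission intervals.

*Lemma 4:* If a plan $\hat{\boldsymbol u}$ is submitted at state $x$, then the closed-loop return from $x$ is at least $\ell_x(\hat{\boldsymbol u})$. □

We can now state the main results. Fix $\eta\in(0,1/2]$ and define
$$h_d(x)=\min\big\{D,\ \lceil D-\log_MN_D(x)+\log_M\ln(2/\eta)\rceil\big\},\qquad D=d+c.$$

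*Theorem 5:* Under Assumption 1, let CCOP be called at $x$, with any period $d'\le D$.

(i) It is always $\delta_h$-optimal from $x$. If $h\ge h_d(x)$, it is $\delta_d$-optimal from $x$ with probability at least $1-\eta/2$.

(ii) For $h=h_d(x)$ and $d\to\infty$, the call uses at most $\lambda(x)^de^{o(d)}$ expansions and $d\log_2(M/\underline\kappa(x))+o(d)$ bits. Along an infinite set of depths, the same bounds hold with $\underline\kappa(x)$ replaced by $\kappa(x)$, including in (3).

(iii) Suppose (4) holds, and take $h=\min\{D,\lceil(1-\sigma_1)D+\log_M(K\ln(2/\eta))\rceil\}$. Then the packet has at most
$$d\log_2(M/\kappa_1)+O(1)\ \text{ bits}.$$
With probability at least $1-\eta$, CCOP is $\delta_d$-optimal from $x$ and the call uses
$$O\big(\kappa_2^{(1-\sigma_1)d}\big)\ \text{ expansions}.$$
The constants depend only on $M,\gamma,\kappa_1,\kappa_2,K,\eta$. □

Part (i) says that a packet of $h$ actions always retains the accuracy guaranteed for COP at depth $h$, and that the random tail extends this accuracy by about $\log_MN_D$ levels. Tuning $h$ to a prescribed depth requires a lower bound on $N_D$. The self-triggered strategy needs no such information.

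*Theorem 6:* Under Assumption 1, let CSTOP be called at $x$, with any $\alpha\in(0,1]$, and let $n\to\infty$.

(i) For every $\beta>0$ with $\beta\log\lambda(x)<\log(1/\gamma)$ there is $\zeta>0$ such that, for all large $n$, CSTOP is $n^{-\beta}$-optimal from $x$ with probability at least $1-\exp(-n^\zeta)$.

(ii) The plan length satisfies $\liminf D/\log n\ge1/\log\lambda(x)$, and the packet has at most $D\,[\log_2(M/\underline\kappa(x))+o(1)]$ bits.

(iii) CSTOP is always $\delta_h$-optimal from $x$, where $\liminf h/\log n\ge1/\log\kappa(x)$. If $N_j(x)$ is bounded, then $D\ge h=\Omega(n)$.

(iv) If $x$ is regular and $\kappa(x)<M$, then for every $\epsilon>0$, CSTOP is $\gamma^{(1-\epsilon)D}$-optimal from $x$ with probability tending to one.

Here $1/\log1$ is read as $\infty$. □

Thus the exponent of Theorem 2 is multiplied by $1/(1-\sigma(x))$, while by (iii) the earlier exponent survives an unlucky codebook. Any plan can be lengthened by padding, so a long interval has little meaning by itself. Part (iv) shows that, at regular states, rule (5) selects a length that matches the accuracy obtained.

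### D. Lower bounds

We now allow arbitrary strategies. The controller may measure the state at every step and call the model at any state-action pair, but it has no other information about $\rho$. It shares with the actuator a random seed that is independent of the problem. Consider the first $d$ steps. The strategy *uses $n$ calls* if it never calls the model more than $n$ times during these steps. It *uses $Q$ messages* if, for each seed, the first $d$ applied actions range over at most $Q$ sequences as the problem varies. This covers every scheme in which the actuator can receive at most $Q$ different histories, including their timing.

*Theorem 7:* Let $d\ge1$.

(i) Take any problem, any state $x$, and any strategy that uses $Q$ messages. The actions can be relabeled at the nodes of the tree, leaving $V^*(x)$ and all $N_j(x)$ unchanged, so that the strategy is $\delta_d$-optimal with probability at most $QN_d(x)/M^d$.

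(ii) Let $K\ge2M$. If a strategy using $n$ calls and $Q$ messages is $\delta_d$-optimal with probability at least $1/2$ on every member of $\mathcal P$, then
$$Q\ge\tfrac12(M/\kappa_1)^d,\qquad n+1\ge\tfrac1{2M}\kappa_2^{(1-\sigma_1)d}.$$

(iii) If, in addition, the strategy is deterministic, then $Q>\frac12M^d$ and $n+1>\frac1{2M}\kappa_2^d$. □

Since $M^{h_d}\le M\ln(2/\eta)M^D/N_D$, part (i) shows that $h_d$ is the right address length for each individual problem, up to relabeling, an additive constant, and the shift of depth by $c$. Parts (ii) and (iii) are worst-case statements, whose hard problems depend on $d$ and have a tree as state space. They are attained by CCOP with $d'=D$, interrupted if it exceeds its computation bound, and by COP. The worst-case cost of $\delta_d$-optimality on $\mathcal P$, for $K\ge2M$, is therefore as follows.

| Strategies | Expansions | Bits |
|---|---|---|
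| Deterministic (attained by COP) | $\Theta(\kappa_2^d)$ | $d\log_2M+O(1)$ |
| Shared randomness (attained by CCOP) | $\Theta(\kappa_2^{(1-\sigma_1)d})$ | $d\log_2(M/\kappa_1)+O(1)$ |

In particular, computation and communication need not be traded against each other. The case $\kappa_1=1$ shows that an upper bound on $N_j$ alone permits no uniform improvement. Finally, a strategy with $n$ expansions per transmission makes at most $Mnd$ calls in $d$ steps, so the exponent of Theorem 6(i) cannot be raised uniformly over $\mathcal P$.

### E. Extensions

*Small codebooks.* For fixed $h$ and $D$, the tails can be generated by tabulation hashing [20]. Draw $(D-h)hM$ independent uniform symbols $Z_{j,i,u}$, and set $\tau_j(\boldsymbol a)=\sum_{i<h}Z_{j,i,a_i}\bmod M$. Each tail is uniform. Two tails are independent, because each involves symbols that the other does not. The number of codewords that meet $\mathcal T_m^*$ then has mean $\Lambda=N_mM^{h-m}$ and variance at most $\Lambda$. By Chebyshev's inequality, Lemma 3(iii) holds with failure probability $1/\Lambda$, and the rest of the lemma is unchanged. Theorem 5 therefore holds with $\ln(2/\eta)$ replaced by $2/\eta$.

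*One codebook for all states.* For Lipschitz plants, the codebook can be drawn once, offline.

*Proposition 8:* Let $X\subset\mathbb R^p$ be bounded, and let $f(\cdot,u):X\to X$ and $\rho(\cdot,u)$ be Lipschitz for each $u$. There is a constant $A$, depending only on the problem, such that for all $1\le h\le D$ the codebook of Section III-A has the following property with probability at least $1-\eta$. For every $x\in X$ and every $m\in\{h,\dots,D\}$ with $N_m(x)M^{h-m}\ge AD+\ln(1/\eta)$, the plan of CP$(x,h,D)$ satisfies $\ell_x(\hat{\boldsymbol u})\ge V^*(x)-5\delta_m$. □

By Lemma 4, such a codebook gives a deterministic controller with this guarantee at every transmission. The address grows by only $O(\log D)$ actions.

*Unknown decay rates.* The scale-free analysis in [9] assumes that
$$v(\boldsymbol u)\le\ell(\boldsymbol u)+\nu\varrho^{j}\quad\text{for all }j\ge0,\ \boldsymbol u\in U^j,\tag{6}$$
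with unknown $\nu>0$ and $\varrho\in(0,\gamma]$. Define $\kappa$, $\underline\kappa$ and $\lambda$ using $\delta_j=\nu\varrho^j$. For noiseless rewards and $\kappa>1$, the error exponent obtained in [9] is $\log(1/\varrho)/\log\kappa$. This exponent improves in the same way.

*Proposition 9:* There is a planner with budget $n$ that uses neither $\nu$ nor $\varrho$ and has the following property. If (6) holds, $\beta>0$ and $\beta\log\lambda<\log(1/\varrho)$, then for some $\zeta>0$ and all large $n$, its plan satisfies $\ell(\hat{\boldsymbol u})\ge V^*-n^{-\beta}$ with probability at least $1-\exp(-n^\zeta)$. □

## IV. Results for an unstable plant

We illustrate the bounds on a plant simple enough for the near-optimal sequences to be counted by hand. Let
$$x_{k+1}=\sqrt2\,x_k+u_k,\qquad u_k\in\{-1,1\},\qquad x_0=0.$$
The reward is $\bar r\in(\gamma,1)$ when $|x_{k+1}|\le\bar x=1+\sqrt2$, and zero otherwise. Since $\sqrt2\,\bar x-1=\bar x$, a state in $[-\bar x,\bar x]$ can be kept there, and a state outside never returns. A sequence of length $j$ that stays inside has $v=V^*=\bar r\delta_0$. One that leaves loses at least $\bar r\delta_{j-1}>\delta_j$. So $N_j$ counts the sequences with $|x_j|\le\bar x$.

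Separating even and odd steps gives $x_{2m}=\sqrt2\,y_1+y_2$, where the action sequences correspond bijectively to the pairs of odd integers $y_1,y_2\in(-2^m,2^m)$, for $m\ge1$. Each $y_1$ admits at most three values of $y_2$, because $2\bar x<6$. It admits at least one when $\sqrt2|y_1|\le2^m$, which holds for at least half of the values $y_1$. Hence $2^{m-1}\le N_{2m}\le3\cdot2^m$. Together with $N_{2m}\le N_{2m+1}\le2N_{2m}$, this gives (4) with $\kappa_1=\kappa_2=\sqrt2$ and $K=5$. Thus $\lambda=2^{1/4}$.

The optimistic bound of a sequence that stays inside is $V^*+(1-\bar r)\delta_j$, which strictly decreases with $j$. OP must therefore expand all such sequences at one depth before moving to the next. Consequently, COP needs $\Omega(2^{d/2})$ expansions and sends $d$ bits. CCOP sends $d/2+O(1)$ bits and, with probability at least $1-\eta$, obtains the same guarantee from $O(2^{d/4})$ expansions. With budget $n$, STOP finds sequences of length $2\log_2n+O(1)$, whereas those of CSTOP have length at least $(4-o(1))\log_2n$. The resulting rate of half a bit per step is the logarithm of the unstable pole, familiar from data-rate theorems [21], although the codebook was drawn without any knowledge of the plant.

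## V. Conclusions

For deterministic plants with a known model, planning over a shared random codebook lowers both the computation and the packet size needed for near-optimal networked control, provided that the near-optimal tree has a lower growth rate above one. On the classes $\mathcal P$ with $K\ge2M$, the clock-triggered strategy is worst-case optimal in both resources, and the earlier strategy is optimal only among deterministic ones. The self-triggered strategy obtains the improved exponent without knowing the growth rates.

Disturbances are the main open issue, since they limit how long a codeword can be followed in open loop. It would also be useful to know which classes of smooth plants have regular states with $\kappa>1$.

## Appendix: Proofs

*Proof of Lemma 3:* Let $L_j=\max_{\mathcal C_j}\ell$. This is nondecreasing in $j$, since every node of the code tree has a child. We first show by induction that
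$$\mathcal S_j=\{\boldsymbol u\in\mathcal C_j\mid\ell(\boldsymbol u)\ge L_j-2\delta_j\}.\tag{7}$$
This is clear for $j=0$. If $\boldsymbol u$ belongs to the right-hand side, its parent has value $\ell$ at least
$$L_j-2\delta_j-\gamma^{j-1}\ge L_{j-1}-2\delta_{j-1},$$
so the parent is in $\mathcal S_{j-1}$. Hence $\mathcal Y$ contains the right-hand side of (7), and in particular a maximizer of $\ell$. Line 4 of the algorithm then gives (7).

(i) The bound $N_j\le\bar N_j$ follows from (2). If $j\ge c$ and $\ell(\boldsymbol u)\ge V^*-4\delta_j$, then by (1) the prefix of $\boldsymbol u$ of length $j-c$ has $v\ge V^*-4\delta_j\ge V^*-\delta_{j-c}$. This prefix lies in $\mathcal T^*_{j-c}$ and has $M^c$ extensions of length $j$. For $j<c$ we have $\bar N_j\le M^c$. For $j\le h$ we have $\mathcal C_j=U^j$, so $V^*-\delta_j\le L_j\le V^*$. Then (2) and (7) give $\mathcal T_j^*\subset\mathcal S_j$, and every member of $\mathcal S_j$ has $\ell\ge V^*-3\delta_j$.

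(ii) By (7), $\ell(\hat{\boldsymbol u})=L_D\ge L_h\ge V^*-\delta_h$. Moreover $n_{\rm CP}=\sum_{j<D}|\mathcal S_j|$, and $|\mathcal S_j|\le|\mathcal S_h|$ for $j\ge h$.

(iii) Let $g_{\boldsymbol a}$ be the number of members of $\mathcal T_m^*$ that start with $\boldsymbol a\in U^h$. The tails are independent, so $E_m$ fails with probability
$$\prod_{\boldsymbol a}\big(1-g_{\boldsymbol a}M^{h-m}\big)\le\exp(-N_mM^{h-m}).$$
On $E_m$, (2) gives $L_D\ge L_m\ge V^*-2\delta_m$.

(iv) On $E_D$, each $\mathcal C_j$ with $j\le D$ meets $\mathcal T_j^*$, so $L_j\ge V^*-2\delta_j$. By (7), $\mathcal S_j$ then contains only members of $\mathcal C_j$ with $\ell\ge V^*-4\delta_j$. A fixed sequence of length $j$ belongs to $\mathcal C_j$ with probability $\min\{1,M^{h-j}\}$. Summing over the sequences and the levels gives the claim. ∎

*Proof of Lemma 4:* Let $g_i$ be the value $\ell$ of the plan in force just after transmission $i$, taken from the state at that instant. It is at least the value of the submitted plan. Let $m_i\ge1$ be the next interval, and $R_i$ the discounted reward earned during it. If part of the plan remains at transmission $i+1$, its value is $\gamma^{-m_i}(g_i-R_i)$, and this is at most $g_{i+1}$ by the submission rule. If nothing remains, then $g_i\le R_i$, as rewards are nonnegative. In both cases $g_i\le R_i+\gamma^{m_i}g_{i+1}$. Iterating, and using $0\le g_i\le\delta_0$, shows that $g_i$ is at most the closed-loop return. ∎

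*Proof of Theorem 5:* (i) The first claim follows from Lemmas 3(ii) and 4. Suppose $h\ge h_d$. If $h=D$, then $E_D$ is certain. Otherwise $N_DM^{h-D}\ge\ln(2/\eta)$, so $\Pr(E_D)\ge1-\eta/2$. On $E_D$ the loss is at most $2\delta_D\le\delta_d$.

(ii) We have $h_d\le D-\log_MN_D+O(1)\le(1-\sigma)d+o(d)$. The packet takes at most $M^h+1$ values, which gives the number of bits. For every $\theta>\kappa$, Lemma 3(i) gives $\bar N_j=O(\theta^j)$, so $n_{\rm CP}=O(D\theta^h)$. Letting $\theta\downarrow\kappa$ yields $\limsup d^{-1}\log n_{\rm CP}\le\log\lambda$. Along depths where $N_D^{1/D}\to\kappa$, the same argument applies with $\log_M\kappa$ in place of $\sigma$.

(iii) By (4), $h\ge h_d$. Also $h\le(1-\sigma_1)d+O(1)$, which gives the number of bits. Lemma 3(i) gives $\bar N_j\le M^cK\kappa_2^j$. Splitting the sum in Lemma 3(iv) at $j=h$, we obtain
$$\mathbb E[n_{\rm CP}\mathbf 1_{E_D}]\le B:=M^cK\kappa_2^h\left(\frac{\kappa_2}{\kappa_2-1}+\frac{\kappa_2}{M-\kappa_2}\right).$$
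By (i) and Markov's inequality, with probability at least $1-\eta$ the event $E_D$ occurs and $n_{\rm CP}\le2B/\eta$. ∎

*Proof of Theorem 6:* The values $h$ and $D$ depend only on $x$ and $n$, so Lemma 3 applies to them. Fix $\theta>\kappa$, and fix $t$ with either $t=0$ or $0<t<\sigma$. The infimum of $(1-t)\log\theta$ over these choices is $\log\lambda$.

Choose $\theta'\in(\kappa,\theta)$ and $K'$ such that $\bar N_j\le K'\theta'^j$ for all $j$, and put $j_0=\lceil\log n/\log\theta\rceil$. For large $n$ we have $j_0^2K'\theta'^{j_0}\le n/2$. Level $j_0$ is then computed, and it qualifies because $D_{j_0}\le j_0^2$. Therefore
$$h\ge\log n/\log\theta.\tag{8}$$
Since $|\mathcal S_h|\ge N_h$, for large $n$ the denominator in (5) is at most $(1-t)h$. Hence
$$D\ge m:=\lfloor h/(1-t)\rfloor\ge h.\tag{9}$$
If $t=0$, then $m=h$ and $E_m$ is certain. Otherwise, fix $t'\in(t,\sigma)$. For large $n$ we have $N_m\ge M^{t'm}$, and $h\ge(1-t)m$, so
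$$N_mM^{h-m}\ge M^{(t'-t)m}\ge n^\zeta,\qquad\zeta=(t'-t)\log M/\log\theta.$$
In both cases, Lemmas 3(iii) and 4 show that with probability at least $1-\exp(-n^\zeta)$, for some $\zeta>0$, the loss is at most
$$2\delta_m=O\big(n^{-\log(1/\gamma)/((1-t)\log\theta)}\big).\tag{10}$$

For (i), choose $t$ and $\theta$ with $\beta(1-t)\log\theta<\log(1/\gamma)$ in (10).

For (ii), the bound on $D$ follows from (8) and (9). The packet has $h\log_2M+O(\log h)$ bits, which by (9) is at most $D[(1-t)\log_2M+o(1)]$. Let $t$ tend to $\sigma$.

For (iii), use Lemmas 3(ii) and 4 together with (8). If $N_j$ is bounded, then $|\mathcal S_j|\le K''$ for some $K''$, and (5) gives $D_j-j=O(1)$. The level $\lfloor n/(2K'')\rfloor$ is then computed, and it qualifies for large $n$.

For (iv), Lemma 3(i) gives $h^{-1}\log_M|\mathcal S_h|\to\sigma<1$, so $D=(1+o(1))h/(1-\sigma)$. For $t$ close enough to $\sigma$ and large $n$, we get $2\delta_m\le\gamma^{(1-\epsilon)D}$. ∎

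*Proof of Theorem 7:* A run can be $\delta_d$-optimal only if its first $d$ actions belong to $\mathcal T_d^*$. All problems constructed below have the finite action sequences as states, the empty sequence as initial state, and dynamics $f(\boldsymbol w,u)=\boldsymbol wu$. State measurements thus reveal nothing about the rewards.

(i) Draw independent uniform permutations $\phi_{\boldsymbol w}$ of $U$ for $|\boldsymbol w|<d$, and take the identity at the other nodes. Define a bijection $\pi$ of the tree by $\pi(\boldsymbol wu)=\pi(\boldsymbol w)\phi_{\boldsymbol w}(u)$, with the root fixed. Give the transition into $\boldsymbol wu$ the original reward of the transition into $\pi(\boldsymbol wu)$. The optimal value is unchanged, and the near-optimal levels become $\pi^{-1}(\mathcal T_j^*)$. For each fixed $\boldsymbol w\in U^d$, the image $\pi(\boldsymbol w)$ is uniform on $U^d$. So, for each seed, the probability that one of the $Q$ possible sequences is near-optimal is at most $QN_d/M^d$. Averaging over the seed, some $\pi$ satisfies the claim.

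For the other parts we need two constructions. First, a prefix-closed set $\mathcal R$ of sequences defines a *tree problem*, where the reward of $(\boldsymbol w,u)$ is 1 if $\boldsymbol wu\in\mathcal R$ and 0 otherwise. If $\mathcal R$ contains an infinite path, then $V^*=\delta_0$. A sequence of length $j$ then has $v\ge\delta_0-\delta_j$ if it is in $\mathcal R$, and $v\le\delta_0-\delta_{j-1}$ if it is not. The near-optimal tree is therefore exactly $\mathcal R$.

Second, for $s\in[0,1)$, let $\mathcal B(s)$ contain the sequences with $u_i=0$ at all positions $i$ where $\lfloor s(i+1)\rfloor=\lfloor si\rfloor$. Its level $j$ has $M^{\lfloor sj\rfloor}$ nodes. Write $\mathcal B=\mathcal B(\sigma_2)$, with levels $\mathcal B_j$. The *reference problem* is the tree problem of $\{\boldsymbol w\in\mathcal B\mid|\boldsymbol w|<d\}$.

(ii) The tree problem of $\mathcal B(\sigma_1)$ and its relabelings belong to $\mathcal P$ and have $N_d\le\kappa_1^d$. Part (i) gives the bound on $Q$.

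For the bound on $n$, put $h=d-\lfloor\sigma_1d\rfloor\ge1$. For $\boldsymbol a\in\mathcal B_h$, let $\mathcal R_{\boldsymbol a}$ consist of:

- the members of $\mathcal B$ of length less than $d$;
- all sequences of length at least $h$ that start with $\boldsymbol a$ and obey the constraints of $\mathcal B(\sigma_1)$ at the positions $i\ge d$.

This set is prefix-closed and contains an infinite path. For $j<d$, its level $j$ contains $\mathcal B_j$. When $h\le j<d$ it has at most $M^{j-h}\le M^{\sigma_1d-(d-j)}\le\kappa_1^j$ further nodes, and when $j<h$ it has none. For $j\ge d$, its level $j$ has $M^{\lfloor\sigma_1j\rfloor}$ nodes. Thus $\kappa_1^j/M\le N_j\le2\kappa_2^j$, and the tree problem of $\mathcal R_{\boldsymbol a}$ is in $\mathcal P$. Every near-optimal sequence of length $d$ starts with $\boldsymbol a$.

Fix the seed and run the strategy for $d$ steps on the reference problem. Collect the length-$h$ prefixes of the applied sequence and of the sequences $\boldsymbol wu$ for which $(\boldsymbol w,u)$ was queried. There are at most $n+1$ such prefixes. A query has the same answer in $\mathcal R_{\boldsymbol a}$ as in the reference problem unless $\boldsymbol wu$ starts with $\boldsymbol a$. So, if $\boldsymbol a$ was not collected, the run on $\mathcal R_{\boldsymbol a}$ is identical to the reference run, and it fails. Averaging over the seed and over $\boldsymbol a$ gives $(n+1)/|\mathcal B_h|\ge1/2$. Finally, $|\mathcal B_h|\ge\kappa_2^h/M\ge\kappa_2^{(1-\sigma_1)d}/M$.

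(iii) If at most half of the nodes of $\mathcal B_d$ are deleted from $\mathcal B$, together with their descendants, every level keeps at least half of its nodes. The resulting tree problem is in $\mathcal P$, because $K\ge2M$.

Suppose $n+1\le|\mathcal B_d|/2$. Run the strategy on the reference problem, and delete the nodes of $\mathcal B_d$ that are prefixes of the applied sequence or of a queried sequence. All answers are unchanged, so the strategy applies the same actions on the new problem and fails. Hence $n+1>|\mathcal B_d|/2\ge\kappa_2^d/(2M)$.

Suppose $Q\le M^d/2$. Replace the forced zeros among the first $d$ positions of $\mathcal B$ by arbitrary fixed symbols. The depth-$d$ levels of the resulting trees partition $U^d$. In one of them, the $Q$ possible sequences therefore occupy at most half of that level. Deleting these nodes gives a member of $\mathcal P$ on which the strategy fails. ∎

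*Proof of Proposition 8:* Let $L\ge1$ be a common Lipschitz constant. For sequences of length at most $D$, we have $|\ell_x(\boldsymbol u)-\ell_y(\boldsymbol u)|\le DL^D\|x-y\|$. Partition $X$ into $J$ cells of diameter at most $\delta_D/(DL^D)$. Since $X$ is bounded, this can be done with $\ln(JD)\le AD$, for a constant $A$ independent of $D$.

For each cell and each $m$, select a point $y$ of the cell that satisfies $N_m(y)M^{h-m}\ge AD+\ln(1/\eta)$, if there is one. By Lemma 3(iii) and a union bound, with probability at least $1-\eta$ the level $\mathcal C_m$ meets $\mathcal T_m^*(y)$ for all selected pairs $(y,m)$.

Now let $x$ and $m$ be as in the statement. A point $y$ was selected in the cell of $x$, and there is $\boldsymbol u\in\mathcal C_m\cap\mathcal T_m^*(y)$. We have
$$V^*(y)\ge\max_{U^D}\ell_y\ge\max_{U^D}\ell_x-\delta_D\ge V^*(x)-2\delta_D.$$
Together with Lemma 3(ii) and (2), this gives
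$$\ell_x(\hat{\boldsymbol u})\ge\ell_x(\boldsymbol u)\ge V^*(y)-2\delta_m-\delta_D\ge V^*(x)-5\delta_m.\qquad∎$$

*Proof of Proposition 9:* Put $H=\lceil\log^2n\rceil$ and $W=\lfloor n/(2H^2)\rfloor$. Grow the full tree to depth $H$, keeping at each level only the $W$ children with the largest $\ell$. For every $h\le H$, follow the codewords of the nodes kept at level $h$ down to depth $H$. Return the best sequence found. This takes at most $HW+H^2W\le n$ expansions.

With $\delta_j=\nu\varrho^j$, assumption (6) ensures that (1) and (2) remain valid. So do the bound on $\bar N_j$ in Lemma 3(i), with $4\varrho^c\le1$, and the probability bound in Lemma 3(iii). Take $t$ and $\theta$ as in the proof of Theorem 6, with $\beta(1-t)\log\theta<\log(1/\varrho)$. Set $h=\lceil\log n/\log\theta\rceil$ and $m=\lfloor h/(1-t)\rfloor$. For large $n$, we have $m\le H$ and $\bar N_j\le W$ for all $j\le h$.

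By (2), every sequence whose $\ell$ is at least that of a member of $\mathcal T_j^*$ is counted by $\bar N_j$. By induction on $j$, all of $\mathcal T_j^*$ is therefore kept for $j\le h$. As in the proof of Theorem 6, $E_m$ has probability at least $1-\exp(-n^\zeta)$. On this event, some codeword meets $\mathcal T_m^*$. Its address lies in $\mathcal T_h^*$, so the planner follows it. The returned plan then satisfies $\ell(\hat{\boldsymbol u})\ge V^*-2\nu\varrho^m\ge V^*-n^{-\beta}$ for large $n$. ∎
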